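# Instance-by-Instance Speedup of Parallel Coordinate Descent for $L_1$-Regularized Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Shotgun updates $P$ random weights of an $L_1$-regularized model at once. Its analysis divides a worst-case bound for sequential coordinate descent by $P$. We ask whether Shotgun divides the *actual* number of iterations by $P$, on every problem. We prove that it does, with leading constant one, up to an additive term and a small slack in accuracy. For the Lasso, the additive term is a logarithmic number of passes over the data plus $O(\rho\Delta/\varepsilon)$ iterations, where $\rho$ is the spectral radius of the Gram matrix, $\Delta$ is the initial error and $\varepsilon$ is the target error. The term $\rho\Delta/\varepsilon$ is optimal up to a constant. For general smooth losses the additive term is $O(\Delta/\varepsilon)$ passes. We show that this is optimal up to logarithms for sparse logistic regression, already on two processors and with polylogarithmic $\rho$. Thus two problems that share the same convergence theory obey different speedup laws.

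## 1. Introduction

Stochastic coordinate descent, or *Shooting*, is a standard solver for the Lasso and for sparse logistic regression (Shalev-Shwartz & Tewari, 2009). Bradley et al. (2011) introduced *Shotgun*, which makes $P$ Shooting updates simultaneously. For $d$ normalized features whose Gram matrix has spectral radius $\rho$, their iteration bound is $1/P$ times the sequential one, for $P$ up to about $d/\rho$.

Their experiments measure a different quantity. Let $T_P(\varepsilon)$ be the number of iterations that Shotgun really needs on a given problem to bring its expected error down to $\varepsilon$. They observe $T_P\approx T_1/P$. A ratio of upper bounds does not imply this, because Shooting may be far faster than its bound.

Later work has sharpened the bounds and extended them to other samplings and to accelerated methods (Scherrer et al., 2012; Richtárik & Takáč, 2016; Tappenden et al., 2015; Fercoq & Richtárik, 2015). These speedups are also ratios of upper bounds. Cheung et al. (2018) show that the known limit on asynchronous parallelism is tight for a worst-case family. The closest comparison of actual runs that we know is by Saha and Tewari (2010). They compare cyclic coordinate descent with gradient descent from special starting points, under an assumption which for the Lasso forbids positively correlated features.

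We compare $T_P$ with $T_1$ directly, for arbitrary designs. Let $\Delta$ be the initial error and let $P\le d/(2\rho)$. In Sec. 3 we prove that every Lasso problem satisfies
$$
T_P(2\varepsilon)\;\le\;\frac{T_1(\varepsilon)+O\big(d\log(2\Delta/\varepsilon)\big)}{P}+O\Big(\frac{\rho\Delta}{\varepsilon}\Big).\tag{1}
$$
This has the form of Brent's (1974) bound on parallel time: the work divided by $P$, plus a span that does not depend on $P$. It involves no condition number and no norm of the solution. For general losses we prove $T_P(2\varepsilon)\le T_1(\varepsilon)/P+O(d\Delta/(P\varepsilon))$. Both comparisons also hold in the reverse direction.

In Sec. 4 we show that the additive terms are needed. The span in (1) is attained by a simple Lasso problem. For sparse logistic regression, (1) is false. There are problems with polylogarithmic $\rho$ on which one processor needs $\tilde O(d)$ iterations and two processors need $\tilde\Omega(d^2)$, although (1) would promise $\tilde O(d)$.

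## 2. Regularized Losses and Coordinate Descent

We minimize
$$
F(x)=f(x)+\sum_{j=1}^d\psi_j(x_j),\qquad x\in\mathbb R^d,\quad d\ge 2,
$$
where each $\psi_j$ is closed, proper and convex. The main case is $\psi_j=\lambda|\cdot|$. We assume that the minimum $F^*$ is attained. The design matrix $A$ has rows $a_i$ and columns of unit norm. We write $H=A^TA$, and $\rho\ge1$ is its largest eigenvalue.

**Assumption 2.1.** *The function $f$ is convex and differentiable, and for some $\beta>0$ and all $x,v$,*
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac\beta2\, v^THv .$$

The Lasso loss $\frac12\|Ax-y\|^2$ has $\beta=1$. The logistic loss $\sum_i\log(1+e^{-y_ia_i^Tx})$, with $y_i=\pm1$, has $\beta=\frac14$. We divide $F$ by $\beta$ and take $\beta=1$ from now on.

### 2.1. Shooting and Shotgun

The vector of proposed updates $\delta(x)$ is the minimizer of the separable function
$$
\phi_x(v)=\langle\nabla f(x),v\rangle+\tfrac12\|v\|^2+\sum_j\big(\psi_j(x_j+v_j)-\psi_j(x_j)\big).
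$$
For the $L_1$ penalty, this is soft thresholding.

> **Algorithm 1 (Shotgun; Shooting is the case $P=1$).**
> Start at $x^{(0)}$ with $F(x^{(0)})<\infty$. In each round:
> 1. Draw a uniformly random set $S$ of $P$ coordinates.
> 2. Simultaneously for all $j\in S$, add $\delta_j(x)$ to $x_j$.

Bradley et al. draw coordinates with replacement and assume that conflicting writes are resolved. Following Richtárik and Takáč (2016), we draw distinct coordinates, which needs no such assumption. The steps are undamped, as in the original algorithm.

Define
$$
\Delta=F(x^{(0)})-F^*,\qquad T_P(\varepsilon)=\min\{t:\ \mathbf E F(x^{(t)})-F^*\le\varepsilon\},
$$
$$
p=\frac Pd,\qquad \gamma=\frac{(P-1)(\rho-1)}{d-1},\qquad \kappa=\frac1{1-\gamma}.
$$
We assume $\gamma<1$ throughout. This includes the range $P<d/\rho+1$ of Bradley et al., and $\kappa\le2$ when $P\le d/(2\rho)+1$.

### 2.2. Known Bounds

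The next lemma is the standard one-step estimate (Shalev-Shwartz & Tewari, 2009; Lu & Xiao, 2015; Tappenden et al., 2015, Lemma 6), adapted to undamped steps.

**Lemma 2.2.** *Let $x'$ result from one round started at $x$. For every $w$ with $F(w)<\infty$,*
$$\tfrac p2\|\delta(x)\|^2\le\kappa\,\big(F(x)-\mathbf EF(x')\big),\tag{2}$$
$$\tfrac12\mathbf E\|x'-w\|^2\le\tfrac12\|x-w\|^2+p\big(F(w)-F(x)\big)+\kappa\big(F(x)-\mathbf EF(x')\big).\tag{3}$$

**Proof.** Write $\delta=\delta(x)$ and $Q=-\phi_x(\delta)$. Strong convexity gives $\phi_x(v)\ge-Q+\frac12\|v-\delta\|^2$. At $v=0$ this says $Q\ge\frac12\|\delta\|^2$. At $v=w-x$, together with convexity of $f$, it gives
$$\langle\delta,x-w\rangle+\tfrac12\|\delta\|^2\le F(w)-F(x)+Q.$$
The expected change in $\frac12\|x-w\|^2$ is $p$ times the left side. By Assumption 2.1,
$$\mathbf EF(x')-F(x)\le-pQ+\frac p2\cdot\frac{P-1}{d-1}\,\delta^T(H-I)\delta\le-p(1-\gamma)Q .$$
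Both claims follow. ∎

In particular, $\mathbf EF(x^{(t)})$ is nonincreasing. Summing (3) with $w$ a minimizer $x^*$ gives the usual bound
$$T_P(\varepsilon)\le\Big\lceil \frac{d\,(\frac12\|x^{(0)}-x^*\|^2+\kappa\Delta)}{P\varepsilon}\Big\rceil.\tag{4}$$
One could instead take $w$ to be the output of Shooting. That yields $T_P(2\varepsilon)=O\big(\kappa(T_1(\varepsilon)+d)\Delta/(P\varepsilon)\big)$, which loses a *factor* $\Delta/\varepsilon$ in the speedup.

## 3. Speedup on Every Problem

We will show that the two algorithms stay close to each other at all times, however far they travel from $x^{(0)}$. When one of them reaches a good point, the other is near that point and can catch up quickly.

For $0<\eta\le\Delta$, we say that *Shotgun matches Shooting with slack $\eta$ and lag $R$* if, for every $\varepsilon>0$,
$$
T_P(\varepsilon+\eta)\le\Big\lceil\frac{T_1(\varepsilon)}P\Big\rceil+R
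\qquad\text{and}\qquad
\Big\lceil\frac{T_1(\varepsilon+\eta)}P\Big\rceil\le T_P(\varepsilon)+R .
$$

**Theorem 3.1.** *Under Assumption 2.1, Shotgun matches Shooting with slack $\eta$ and lag*
$$R=\Big\lceil\frac{3\kappa\, d\,\Delta}{P\eta}\Big\rceil .$$

**Theorem 3.2.** *If $f$ is quadratic with Hessian $H$, as in the Lasso, then Shotgun matches Shooting with slack $\eta$ and lag*
$$R=O\Big(\kappa\,\frac dP\log\frac{2\Delta}\eta+\kappa\,\frac{\rho\Delta}\eta\Big).$$
*The implied constant is absolute.*

Inserting the worst-case bound for $T_1$ into Theorem 3.1 recovers (4) up to a constant. Any better bound on $T_1$ transfers in the same way. Theorem 3.2 with $\eta=\varepsilon$ gives (1). Its span term is dominated by $T_1/P$ as long as $P\lesssim T_1\varepsilon/(\rho\Delta)$. This threshold equals the spectral limit $d/\rho$ when Shooting needs $\Delta/\varepsilon$ passes over the features, and it is smaller when Shooting is faster.

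Let $x^{(t)}$ be Shotgun's iterate after $t$ rounds, and let $z^{(t)}$ be Shooting's iterate after $Pt$ updates. Put $\bar x_t=\mathbf EF(x^{(t)})$ and $\bar z_t=\mathbf EF(z^{(t)})$. A *coupling* is a joint construction of the two runs in which, given the joint history up to any round, each run continues with its own law.

### 3.1. Analysis for General Losses

We use each run as the comparison point in the other's inequality (3). This device comes from the error analysis of discretized gradient flows (Crandall & Liggett, 1971; Nochetto et al., 2000).

**Lemma 3.3.** *For independent runs, $\frac12\mathbf E\|x^{(t)}-z^{(t)}\|^2\le2\kappa\Delta$ for all $t$.*

**Proof.** First advance Shotgun by one round, using (3) with $w=z^{(t)}$. Half the expected squared distance grows by at most
$$p(\bar z_t-\bar x_t)+\kappa(\bar x_t-\bar x_{t+1}).$$
Then advance Shooting by $P$ updates, using the one-processor case of (3) with $w=x^{(t+1)}$. Since its expected objective is nonincreasing, the growth is at most
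$$p(\bar x_{t+1}-\bar z_{t+1})+(\bar z_t-\bar z_{t+1}).$$
The sum is $(\kappa-p)(\bar x_t-\bar x_{t+1})+(1+p)(\bar z_t-\bar z_{t+1})$, which telescopes to at most $(1+\kappa)\Delta$. ∎

**Lemma 3.4.** *Suppose some coupling has $\frac12\mathbf E\|x^{(t)}-z^{(t)}\|^2\le D$ for all $t$. Then Shotgun matches Shooting with slack $\eta$ and either of the lags*
$$\Big\lceil\frac{D+\kappa\Delta}{p\eta}\Big\rceil,\qquad \Big\lceil\frac\kappa p\Big\rceil\Big\lceil\log_2\frac{2\Delta}\eta\Big\rceil+\Big\lceil\frac{4D}{p\eta}\Big\rceil .$$

**Proof.** Let $\ell=F^*+\varepsilon$, and suppose $\bar z_t\le\ell$ for all $t\ge t_0$. For such $t$, sum (3) over rounds $t,\dots,t+n-1$ with $w=z^{(t)}$. This gives
$$pn(\bar x_{t+n}-\ell)\le D+\kappa(\bar x_t-\bar x_{t+n}).$$
Hence $g_t=\max\{\bar x_t-\ell,0\}\le\Delta$ satisfies
$$g_{t+n}\le\frac{D+\kappa g_t}{pn+\kappa}.\tag{5}$$
One use of (5) gives the first lag.

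For the second, take $n=\lceil\kappa/p\rceil$, so that $g_{t+n}\le\frac12(D/\kappa+g_t)$. After $\lceil\log_2(2\Delta/\eta)\rceil$ repetitions, $g\le D/\kappa+\eta/2$. A last use of (5), with $n=\lceil4D/(p\eta)\rceil$, gives $g\le\eta$.

With the runs exchanged, we sum (3) over $Pn$ updates of Shooting. Because $\kappa\ge1$, we obtain (5) again, and the rest is unchanged. ∎

**Proof (Theorem 3.1).** Use the first lag in Lemma 3.4 with $D=2\kappa\Delta$. ∎

### 3.2. Analysis for the Lasso

For a quadratic loss the runs can be kept much closer, by giving them nearly the same coordinates. The reason is that a random coordinate step is nonexpansive in mean square, in the norm
$$\|v\|_M^2=v^TMv,\qquad M=I+H .$$
Interference between parallel updates therefore accumulates but is not amplified.

The underlying inequality is the following. With one of the two points a solution, it is the basis of the projection methods of He (1994) and Solodov and Tseng (1996).

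**Lemma 3.5.** *If $f$ is quadratic with Hessian $H$, then for all $x,z$,*
$$\|\delta(x)-\delta(z)\|^2\le-\langle M(x-z),\,\delta(x)-\delta(z)\rangle .$$
*In particular, $\|\delta(x)-\delta(z)\|\le\|M(x-z)\|$.*

**Proof.** Put $v=x-z$ and $h=\delta(x)-\delta(z)$. The point $x+\delta(x)$ is the proximal image of $x-\nabla f(x)$. Firm nonexpansiveness of proximal maps gives $\|v+h\|^2\le\langle v+h,v-Hv\rangle$. This rearranges to $\|h\|^2+\langle Mv,h\rangle+v^THv\le0$. ∎

**Lemma 3.6.** *Let $f$ be quadratic with Hessian $H$, and let $u=P(1+\rho)/d$. There is a coupling with $\frac12\mathbf E\|x^{(t)}-z^{(t)}\|^2\le144\,\kappa u\Delta$ for all $t$.*

**Proof.** If $u>1/4$, Lemma 3.3 suffices. Assume $u\le1/4$. We will use $p\le u/2$, $\|M\|=1+\rho$, $M_{jj}=2$ and $(M^2)_{jj}\le2(1+\rho)$. We write $v_S$ for $v$ with its entries outside $S$ set to zero, and $\|Y\|_{L^2}=(\mathbf E\|Y\|^2)^{1/2}$.

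*The coupling.* Condition on the points $x,z$ at the start of a round. For $i=0,\dots,P-1$, let $S_i=\{j_0,\dots,j_{i-1}\}$ and draw $k_i$ uniformly from $\{1,\dots,d\}$. Set $j_i=k_i$ if $k_i\notin S_i$. Otherwise draw $j_i$ uniformly outside $S_i$. Shooting uses the $k_i$ and Shotgun uses the $j_i$, so both have the correct laws.

Put $\alpha=\delta(x)$ and $X_i=x+\alpha_{S_i}$. Let $Z_i$ be Shooting's point after $i$ updates, and let $\omega_i=\delta(Z_i)$. Define
$$B^2=\|\alpha\|^2+\frac1P\sum_{i<P}\mathbf E\|\omega_i\|^2 .$$

*Movement within the round.* Since $S_i$ is a uniform set of size $i$,
$$\mathbf E\|M\alpha_{S_i}\|^2\le p\sum_j(M^2)_{jj}\alpha_j^2+p^2\|M\alpha\|^2\le(2u+u^2)B^2 .$$
The vector $M(Z_i-z)$ is the sum of the drift $\frac1d\sum_{l<i}M\omega_l$ and a martingale. The drift has $L^2$ norm at most $uB$. The martingale has second moment at most $\frac{2(1+\rho)}d\sum_{l<i}\mathbf E\|\omega_l\|^2\le2uB^2$. With Lemma 3.5, we conclude that
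$$\|M(X_i-x)\|_{L^2},\quad\|M(Z_i-z)\|_{L^2},\quad\|\omega_i-\omega_0\|_{L^2}\ \le\ 2\sqrt u\,B.\tag{6}$$
Some $i<P$ has $\|\omega_i\|_{L^2}\le B$, so (6) also gives $\|\omega_0\|\le2B$.

Let $E_i=X_i-Z_i$ and $\xi_i=E_{i+1}-E_i$. Then
$$\tfrac12\|E_{i+1}\|_M^2-\tfrac12\|E_i\|_M^2=\langle ME_i,\xi_i\rangle+\tfrac12\|\xi_i\|_M^2.$$
We bound the expectations of the two terms.

*The second-order term.* If $k=k_i\notin S_i$, then $\frac12\|\xi_i\|_M^2=(\alpha-\omega_i)_k^2$. Otherwise it is at most $2\alpha_{j_i}^2+2(\omega_i)_k^2$. By (6),
$$\|(\omega_i)_{S_i}\|_{L^2}\le\sqrt p\,\|\omega_0\|+2\sqrt u\,B\le(2+\sqrt2)\sqrt u\,B.$$
Hence
$$d\cdot\tfrac12\mathbf E\|\xi_i\|_M^2\le\mathbf E\|\alpha-\omega_i\|^2+2p\|\alpha\|^2+2\,\mathbf E\|(\omega_i)_{S_i}\|^2\le\mathbf E\|\alpha-\omega_i\|^2+25uB^2.\tag{7}$$

*The first-order term.* Given the first $i$ steps, $\xi_i$ has mean $(\alpha-\omega_i+r_i)/d$, where
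$$r_i=\frac{i\alpha-d\,\alpha_{S_i}}{d-i},\qquad\mathbf Er_i=0,\qquad\mathbf E\|r_i\|^2=\frac i{d-i}\|\alpha\|^2\le uB^2 .$$
Splitting $E_i=(x-Z_i)+(X_i-x)$ and using $\mathbf Er_i=0$, we get
$$
\begin{aligned}
d\cdot\mathbf E\langle ME_i,\xi_i\rangle={}&\mathbf E\langle M(x-Z_i),\alpha-\omega_i\rangle+\mathbf E\langle M(X_i-x),\alpha-\omega_0\rangle\\
&+\mathbf E\langle M(X_i-x),\omega_0-\omega_i\rangle+\mathbf E\langle M(E_i-E_0),r_i\rangle .
\end{aligned}
$$
By Lemma 3.5, the first term is at most $-\mathbf E\|\alpha-\omega_i\|^2$, which cancels the main term of (7). The second equals $\frac id\langle M\alpha,\alpha-\omega_0\rangle\le3uB^2$. By (6), the third and fourth are each at most $4uB^2$.

*Summation.* Each step thus raises $\frac12\mathbf E\|E_i\|_M^2$ by at most $36uB^2/d$, and the round raises it by at most $36upB^2$. By (2), applied to each run, the sum of $p\,\mathbf EB^2$ over all rounds is at most $2\kappa\Delta+2\Delta\le4\kappa\Delta$. Finally, $\|v\|\le\|v\|_M$. ∎

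**Proof (Theorem 3.2).** Use the second lag in Lemma 3.4, with $D/p=144\kappa(1+\rho)\Delta$. ∎

### 3.3. Other Penalties

The proofs use only convexity and separability of the penalty. They therefore cover the duplicated-feature formulation of Bradley et al., in which the weights are nonnegative and both $d$ and $\rho$ double. Theorem 3.2 also applies to nonnegative least squares and to box-constrained convex quadratic programs.

## 4. Limits on the Speedup

We now show that the lags reflect real behavior. Both results concern the $L_1$ penalty without duplicated features. We say that a weight is *hit* when it is selected, and that a round *touches* a set of weights if it hits one of them.

### 4.1. Lasso

**Theorem 4.1.** *Let $\rho\ge3$ be an integer dividing $d$, let $P\ge2$ satisfy $\gamma\le\frac12$, and let $0<\theta\le\gamma/600$. There is a Lasso problem with $d$ features and spectral radius $\rho$ such that, for $x^{(0)}=0$ and $\varepsilon=\theta\Delta$,*
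$$T_1(\varepsilon)\le\Big\lceil\frac d\rho\ln\frac\Delta\varepsilon\Big\rceil,\qquad T_P(2\varepsilon)\ge\frac{\rho\Delta}{4800\,\varepsilon}.$$

If $\theta>\gamma/600$, then $\rho/\theta=O(d/P)$. So the span in (1) is optimal whenever it is the dominant term. Letting $\theta\to0$ also shows that no bound $T_P(2\varepsilon)\le C\,T_1(\varepsilon)$ holds, even with $C$ depending on $d$, $P$ and $\rho$.

**Proof.** Split the features into $d/\rho$ blocks of size $\rho$. Each block has one sample, whose features equal $1$ on the block and $0$ elsewhere, and whose observation is $1$. Take $\lambda=50\theta/\gamma\le\frac1{12}$. A block with residual $r=1-\sum_jx_j$ has error
$$g=\tfrac12(r-\lambda)^2+2\lambda\sum_j\max\{-x_j,0\}.$$
A hit replaces $x_j$ by the soft threshold of $x_j+r$.

Under Shooting, the first hit in a block sets one weight to $1-\lambda$, which solves the block. The expected error after $t$ updates is therefore $\Delta(1-\rho/d)^t$.

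Under Shotgun, fix a block and let $N$ be its number of hits in a round. Union bounds give
$$\Pr[N\ge1]\le\rho p,\qquad\Pr[N=1]\ge\rho p(1-\gamma),\qquad\Pr[N=2]\ge\rho p\,\tfrac\gamma2(1-\gamma).$$
Let $\mathcal E$ be the event that the first round touching the block hits exactly two of its weights, and the next such round hits exactly one, different from those two. Then $\Pr[\mathcal E]\ge\frac\gamma4\cdot\frac12\cdot\frac13=\frac\gamma{24}$.

On $\mathcal E$, we have $g=\frac12(1-\lambda)^2\ge\lambda/2$ until the second touching round. That round leaves the three weights at
$$1-\lambda,\qquad1-\lambda,\qquad-1+3\lambda,$$
with $g\le2\lambda$. The residual is now nearly correct, but the negative weight disappears only slowly.

To see this, condition on the history through that round. The proof of (2) applies to a single block. Since $\kappa\le2$, it bounds the sum of $p\,\mathbf E\|\delta_{\rm block}\|^2$ over all later rounds by $8\lambda$. By Cauchy–Schwarz, the mean of the third weight moves by at most $\sqrt{8\lambda pn}$ in $n$ rounds. For $n\le1/(32p\lambda)$, this mean is at most $-\frac14$, and so $\mathbf Eg\ge\lambda/2$.

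Now sum over the blocks and use $\Delta\le d/(2\rho)$. At every $t\le1/(32p\lambda)$, the expected error is at least $\gamma\lambda\Delta/24>2\varepsilon$. Since $\gamma/p\ge(\rho-1)/2\ge\rho/3$, we have $1/(32p\lambda)\ge\rho/(4800\theta)$. ∎

### 4.2. Sparse Logistic Regression

The curvature of the logistic loss changes during a run, and Lemma 3.5 no longer applies. We use this to amplify a single conflicting pair of updates until it displaces the iterate by almost $\sqrt\Delta$.

**Theorem 4.2.** *There is a constant $c$ with the following property. For infinitely many $d$ and every $\Gamma\in[\ln^7d,\ d^{\ln d}]$, there are a sparse logistic regression problem with $d$ unit-norm features, a starting point and an $\varepsilon>0$ such that*
$$\rho\le\ln^cd,\qquad\frac\Delta\varepsilon\le\Gamma\ln^cd,\qquad T_1(\varepsilon)\le d\ln^cd,\qquad T_2(2\varepsilon)\ge\frac{d\,\Gamma}{\ln^cd}.$$

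So the lag in Theorem 3.1 is optimal at $P=2$, up to logarithms. Taking $\Gamma=d$ gives the example in Sec. 1.

#### 4.2.1. Reduction to a Model Problem

A *model problem* minimizes, over $x\ge0$, a function $G$ with bounded sublevel sets on that orthant. The function is a sum of terms of three kinds:

- linear terms;
- squares $\frac12(a^Tx-b)^2$;
- *walls* $4w^2\log\big(1+e^{(a^Tx-b)/w}\big)$, where the *width* $w$ is a positive integer.

The matrix $A_0$ whose rows are the vectors $a$ must have column norms below $1$. A hit replaces $x_j$ by $\max\{0,x_j-\partial_jG(x)\}$. Squares and walls have second derivative at most $1$ in $a^Tx$, so a single hit never increases $G$.

**Lemma 4.3.** *Take a model problem with $d-1$ weights, a starting point and a finite horizon. Add a $d$-th weight that is sampled like the others but has no effect. There is a sequence of sparse logistic regression problems with $d$ unit-norm features and $\rho\le\|A_0\|^2+2$, together with starting points, whose expected errors converge to those of the model problem, for $P=1,2$ and all times within the horizon.*

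**Proof.** Recall that normalizing $\beta$ multiplies the logistic loss by $4$. We realize each ingredient by samples.

*Linear terms.* Take $N$ samples with label $+1$ and a single entry $b/(2N)$, in column $j$. As $N\to\infty$ they contribute a constant plus $-bx_j+o(1)$, and their squared column norm tends to $0$.

*Squares.* Take $N$ samples of each label with feature vector $a/\sqrt{2N}$. They contribute a constant plus $\frac12(a^Tx)^2+o(1)$, and they add $aa^T$ to the Gram matrix. The rest of the square is affine.

*Constraints.* Add the linear term $-\lambda\sum_{j<d}x_j$. With the penalty, this gives $2\lambda\sum_{j<d}\max\{-x_j,0\}$. Only finitely many points can be visited within the horizon. So for a large fixed $\lambda$, the updates and the minimizers are those of the constrained problem.

*Walls.* Start the last weight at a large value $B$. Take $w^2$ samples with label $-1$ and feature vector $(a/w,\,-b/(wB))$. At $x_d=B$ their loss is exactly the wall.

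*Normalization.* Bring each of the first $d-1$ columns to unit norm with one more wall, which has width $1$, involves that weight only, and has a large offset $b_0$. For the last column, add the square $\frac12\nu^2x_d^2$ and the linear term $-(\nu^2B+\lambda)x_d$, with $\nu$ chosen to give unit norm.

Let $b_0\to\infty$ and $B/b_0\to\infty$, and let $N$ grow fast enough for each $B$. Then $\nu\to1$. In the variables $x_1,\dots,x_{d-1}$ and $\zeta=x_d-B$, the objectives converge, up to additive constants, to
$$G(x)+2\lambda\sum_{j<d}\max\{-x_j,0\}+\tfrac12\zeta^2.$$
The convergence is locally uniform, as is that of the gradients of the smooth parts. Hence the iterates converge for each sequence of hits. The objectives are convex and the limit has a nonempty compact set of minimizers, so the minimum values converge too. The Gram matrices converge to $A_0^TA_0$, padded with a zero row and column, plus a diagonal matrix with entries in $[0,1]$. ∎

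#### 4.2.2. Construction

Let $J$ be a large even integer, and set
$$m=2^J,\quad K=J^2,\quad\mu=1/\Gamma,\quad w_0=16K\sqrt m,\quad V=16Kw_0,\quad w_h=2^h\ \ (1\le h\le J).$$
For an affine form $z$, the *wall of width $w$ on $z$* is $4w^2\log(1+e^{z/w-K})$. Its derivative in $z$, which we call its *force*, lies in $(0,4w)$. The force is at least $2w$ when $z\ge Kw$. When $z\le0$ we call the wall *dormant*; its force is then at most $4we^{-K}$ and its value at most $4w^2e^{-K}$.

The function $G$ is the sum of the following parts.

- **Triggers.** For $i=1,\dots,m$ there are three weights $v_i,v_i',q_i$. They contribute $\frac38(V-v_i-v_i')^2+\mu w_0q_i$, plus a wall of width $w_0$ on
$$\tfrac14(v_i+v_i'-V)-\tfrac12q_i.$$
Put $Y_0=\sum_iq_i/\sqrt m$.
- **Stages.** For $h=1,\dots,J$ there are $J^6$ *relay* weights with sum $Y_h$, and one *clock* weight $s_h$. They contribute $\mu w_hY_h+J^{12}w_hs_h$, plus *wall $h$*, which has width $w_h$ and is on
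$$\tfrac12Y_{h-1}-\tfrac1{64}Y_h-\tfrac12s_h .$$

Clock $h$ starts at $(hJ^3-\frac12)J^{12}w_h$, and all other weights start at $0$. A trigger records a conflict between $v_i$ and $v_i'$ in $q_i$. The clocks then switch the stages on in order, and each stage passes on a signal twice as large as the one it needs to receive.

Counting the idle weight, $d=3m+J^7+J+1\le4m$. The range of $\Gamma$ gives $2^{-K}\le\mu\le J^{-6}$. We set $\varepsilon=\mu m^2$. All column norms are below $1$. Different triggers have disjoint supports, and each of the $J$ stage rows has squared norm at most $J^6$, so $\|A_0\|^2=O(J^7)$. Also $G\ge0$ on the orthant, and $G(x^{(0)})=O(J^{28}m^2)$.

The update rule and the inequality $4e^{-K}\le\mu$ give three facts.

**(a)** A hit lowers $s_h$ by between $(J^{12}-2)w_h$ and $J^{12}w_h$, stopping at $0$. So $s_h\ge\frac12J^{12}w_h$ before its $hJ^3$-th hit, and $s_h=0$ from that hit on. Let $\tau_h$ be the round of that hit.

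**(b)** Until $v_i$ and $v_i'$ are hit in the same round, $v_i+v_i'\le V$. During that time the trigger's wall is dormant and $q_i=0$. Likewise, the relays of stage $h$ stay at $0$ as long as wall $h$ has been dormant.

**(c)** Consider a hit on a relay of stage $h$, or on some $q_i$ (which we count as $h=0$). Its own wall pushes it upward. If wall $h+1$ is dormant, or if $h=J$, the remaining terms subtract at most $2\mu w_h$. We call this loss the *leak*.

#### 4.2.3. Proof of Theorem 4.2

*One processor.* By (b) and induction on $h$, all walls are always dormant, and all relays and all $q_i$ stay at $0$. In $J^5d$ updates, every weight is hit at least $J^4$ times, except with probability $de^{-J^5/8}$. In that case all clocks are at $0$.

A hit on $v_i$ or $v_i'$ takes the deficit $U=V-v_i-v_i'\ge0$ to at most $U/4+w_0e^{-K}$. So all deficits end below $Ve^{-K}$, and
$$G=O(J^8m^2e^{-K})=o(\varepsilon).$$
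In the exceptional case, $G\le G(x^{(0)})$, which contributes $o(\varepsilon)$ to the expectation. Thus $\mathbf EG=o(\varepsilon)$ after $J^5d$ updates. In particular, $0\le G^*=o(\varepsilon)$.

*Two processors.* Put
$$t^*=\lceil d/(J\mu)\rceil\ge J^5d,\qquad r=512K,\qquad W=\lceil2rd/J^6\rceil.$$
Let *window $h$* consist of the $W$ rounds after $\tau_h$.

During the first $m/4$ rounds, at least $m/2$ triggers are untouched. So each of these rounds selects the pair $\{v_i,v_i'\}$ of an untouched trigger with probability at least $1/(16m)$. This happens at least once with probability at least $1-e^{-1/64}$. Let $i$ be the first such trigger. The next round touching it hits $q_i$ with probability at least $\frac13$, and comes before round $Jd$ with probability $1-o(1)$. Let $\mathcal E$ be the event that all of this occurs. Its probability is bounded below by a positive constant.

Put $C_0=\{q_i\}$. Let $C_h$ be the set of stage-$h$ relays hit in the first $r$ rounds of window $h$ that touch those relays. Then $|C_h|\le2r$. The probability that $\mathcal E$ occurs and one of the following statements fails is $o(1)$.

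1. No weight is hit more than $4J^4$ times in the first $J^4d$ rounds, or more than $4t^*/d$ times in the first $t^*$ rounds. This follows from Chernoff bounds.
2. At most $J^5$ of the first $J^4d$ rounds select a pair $\{v_l,v_l'\}$. This follows from Markov's inequality, since the expected number is at most $J^4$.
3. For all $h$, $|\tau_h-hJ^3d/2|\le J^3d/8$. By Chebyshev's inequality, each $h$ fails with probability at most $16h/J^3$. The windows are then disjoint and in order, and they lie between rounds $Jd$ and $J^4d$.
4. For all $h$, at least $r$ rounds of window $h$ touch the relays of stage $h$. The expected number is at least $2r$, so each $h$ fails with probability at most $e^{-r/4}$.
5. For all $h$, window $h$ does not touch $C_{h-1}$. When the windows are in order, $C_{h-1}$ is known at the stopping time $\tau_h$. So each $h$ adds at most $4rW/d=O(J^{-2})$ to the failure probability.

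Assume $\mathcal E$ and statements 1–5. Forces are bounded, so (b) and statements 1 and 2 give, during the first $J^4d$ rounds,
$$Y_0\le128J^{11},\qquad Y_h\le J^{10}w_h\quad(h\ge1).$$
By (a), wall $h$ is therefore dormant through round $\tau_h$. By (b), its relays are still $0$ when window $h$ opens. By statement 1, a weight of stage $h$ leaks at most $(4t^*/d)\cdot2\mu w_h=O(w_h/J)$ in total before round $t^*$.

We claim that, for each $h$,
$$Y_{h-1}\ge4Kw_h\quad\text{throughout window }h.\tag{8}$$
For $h=1$, the simultaneous hits leave $v_i+v_i'\ge\frac32V-2w_0e^{-K}$. The argument of the trigger's wall is then at least $Kw_0$, so the hit on $q_i$ pushes it up by at least $w_0$. After leaks, $q_i\ge w_0/2$ when window $1$ opens, and $q_i$ is not hit in that window. Thus $Y_0\ge8K=4Kw_1$.

Suppose (8) holds for $h$. A hit raises a relay of stage $h$ by at most $w_h/16$. During the $r$ rounds that define $C_h$, we therefore have $Y_h\le rw_h/8=64Kw_h$. The argument of wall $h$ is then at least $2Kw_h-Kw_h$, so its force is at least $2w_h$. Each of these rounds pushes a weight of $C_h$ up by at least $w_h/32$, for a total of at least $16Kw_h$. Leaks remove only $O(Kw_h/J)$.

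If $h<J$, the weights in $C_h$ thus sum to at least $8Kw_h=4Kw_{h+1}$ when window $h+1$ opens. They are not hit in that window, which proves (8) for $h+1$. If $h=J$, there is no later wall, and the same bound persists until round $t^*$. Since $w_J=m$,
$$G(x^{(t^*)})\ge\mu w_J\cdot8Kw_J=8K\varepsilon .$$
This holds with probability bounded below by a positive constant. So the expected error at round $t^*$ exceeds $3\varepsilon$ for large $J$.

*Conclusion.* Lemma 4.3 gives a sparse logistic regression problem with $\rho=O(J^7)$, $\Delta/\varepsilon=O(J^{28}\Gamma)$ and $T_1(\varepsilon)\le J^5d$. Its expected error for $P=2$ exceeds $2\varepsilon$ at round $t^*$. Since $\gamma<1$, that error is nonincreasing, so $T_2(2\varepsilon)>t^*\ge d\Gamma/J$. As $J=\Theta(\ln d)$, the theorem holds with $c=29$. ∎

## 5. Discussion

On every problem, Shotgun's iteration count is Shooting's divided by $P$, up to a slack in accuracy and an additive lag. The size of the lag depends on the loss. For the Lasso, interference is never amplified, and the spectral radius determines a span that is optimal up to a constant. For logistic regression, one conflict can be amplified to the scale of the whole problem, and a small spectral radius does not prevent this.

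Some points remain open. We do not know whether the logarithmic number of passes in Theorem 3.2 is necessary. Our lower bounds concern only the direction in which Shotgun is the slower algorithm. The logistic example uses a nonzero starting point and very many samples, and it would be useful to find conditions on the data under which logistic regression obeys (1). Finally, our analysis is synchronous and uses fixed steps, while practical implementations also use asynchrony and line searches.
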